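# Dynamic Power Splitting For Multi-User SWIPT: The Two-User Single-Antenna Capacity Region And The Suboptimality Of Dirty Paper Coding

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies the fundamental limits of a $K$-user MISO broadcast system for simultaneous wireless information and power transfer (SWIPT), in which each receiver may choose its power splitting ratio from its own past observations. For two users and one transmit antenna, we determine the capacity-energy region in single-letter form. In the optimal code, the sequence of splitting ratios of one receiver serves as a codeword for the other. For any numbers of users and antennas, we prove that dirty paper coding (DPC) with optimized ratios and time sharing achieves the whole region if and only if the channel vectors are pairwise orthogonal, although it always achieves the largest sum rate. For $K\ge2$, almost every channel and all positive rate targets, there are large energy targets at which adaptive receivers save at least 11% of the power that DPC spends above an interference-free lower bound. If two of the rates satisfy $R_1<2\pi\exp(-R_2)$ in nats, this share can be made arbitrarily close to 100%.**

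***Index Terms*—Wireless information and power transfer, dynamic power splitting, broadcast channel, capacity-energy region, dirty paper coding.**

## I. Introduction

A basic question about SWIPT is how much power a base station (BS) needs in order to give each of its users a prescribed data rate and a prescribed amount of energy. The question goes back to [1]. Practical receivers cannot decode the part of the signal that they harvest, so they split the signal between a decoder and a harvester [2]. Dynamic power splitting (DPS) [3] lets the splitting ratio change at every symbol.

For one user, [3] shows that a constant ratio is the best DPS schedule when circuit power is ignored, and [4] adapts the ratio to fading. For the multi-user MISO downlink, Shi, Xu and Li [5] minimize the transmission power over linear beamformers and one ratio per user. They conjecture that their semidefinite relaxation is always tight, and [6] proves this. Symbol-level precoding for the same system is studied in [7]. On the information-theoretic side, [8] finds the capacity region for *separated* information and energy receivers, and [9] treats single-antenna broadcasting with *constant* ratios. Once the ratios are fixed, the system is a Gaussian broadcast channel with a covariance constraint, for which DPC is optimal [10]. This suggests that DPC with optimized ratios and time sharing is the ultimate limit for the system of [5].

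In this paper, we show that it is not. A receiver can learn part of another user's message in advance. It can then harvest when that user's symbols are large and listen when they are small. This needs no feedback and no link between the receivers. Our results are the following.

1. For two users and one transmit antenna, we find the exact capacity-energy region over all codes and all causal splitting policies (Theorem 1).
2. For any numbers of users and antennas, DPC achieves the capacity-energy region exactly when the channels are pairwise orthogonal. It always achieves the largest sum rate (Theorem 2).
3. For $K\ge2$ and almost every channel, DPC is strictly suboptimal at *every* positive rate vector, for suitable large energy targets. In an explicit range of rates, its excess power over an interference-free bound is larger than necessary by an unbounded factor (Theorem 3).

The closest earlier result is the capacity region of the degraded relay broadcast channel, due to Liang and Veeravalli [11, Theorem 3]. If one user were always the stronger and only that user adapted, Theorem 1 would essentially be their result with costs, with the splitting ratio acting as the relay input. Here both users adapt, and their choices decide which of them is stronger at each symbol. We handle this with an adaptive version of Sato's noise coupling [12] and an argument in the spirit of unmatched parallel channels [13]. That a random schedule can carry information is known from [14], [15], and coordinating actions by describing them in advance is studied in [16]. One of our constructions uses lattice Gaussian inputs, as in [17].

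Section II formulates the problem. Section III solves the two-user single-antenna case, Section IV treats the MISO system, and Section V lists what remains open.

*Notations:* Logarithms are natural. Bold lower-case and upper-case letters are vectors and matrices. We write $\mathsf h(\cdot)$ for differential entropy, $D(\cdot\|\cdot)$ for relative entropy, and $y^t=(y_1,\dots,y_t)$. For an event $G$ determined by $W$, we put $I_G(X;Y|W)=\Pr(G)\,I(X;Y|W,G)$.

## II. System Model and Problem Formulation

A BS with $N_t\ge1$ antennas serves $K$ single-antenna users over known constant channels $\boldsymbol h_k\ne\boldsymbol 0$. As in [5], the decoder of user $k$ observes at time $t$

$$y_{k,t}=\sqrt{\rho_{k,t}}\,(\boldsymbol h_k^H\boldsymbol x_t+n_{k,t})+z_{k,t},\tag{1}$$

where $n_{k,t}\sim\mathcal{CN}(0,\sigma_k^2)$ and $z_{k,t}\sim\mathcal{CN}(0,\delta_k^2)$ are independent noises and $\sigma_k,\delta_k>0$. After normalization, the output is

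$$Y_{k,t}=\sqrt{g_k(\rho_{k,t})}\,\boldsymbol h_k^H\boldsymbol x_t+Z_{k,t},\qquad g_k(\rho)\triangleq\frac{\rho}{\rho\sigma_k^2+\delta_k^2},\qquad Z_{k,t}\sim\mathcal{CN}(0,1).$$

A code of length $n$ carries independent uniform messages $M_k$ of rates $R_k$ and may use shared randomness $\omega$. The input $\boldsymbol x^n$ is a function of the messages and $\omega$. The ratio $\rho_{k,t}\in[0,1]$ is a function of $(\omega,y_k^{t-1})$, and user $k$ decodes from $(\omega,y_k^n)$. The transmission power is $\frac1n\sum_t\mathbb E\|\boldsymbol x_t\|^2$, and the harvested power is

$$E_k=\frac1n\sum_t\mathbb E\big[(1-\rho_{k,t})(|\boldsymbol h_k^H\boldsymbol x_t|^2+\sigma_k^2)\big].\tag{2}$$

Conversion efficiencies are absorbed into the energy targets $e_k$.

A nonnegative tuple $(\boldsymbol R,\boldsymbol e,P)$ is *achievable* if some sequence of codes has vanishing error probability and, asymptotically, $E_k\ge e_k$ and power at most $P$. The *capacity-energy region* $\mathcal C$ is the closure of the set of achievable tuples. It is convex by time sharing. It is also monotone: with any tuple it contains all tuples that this one *dominates*, meaning those with no larger rates and energies and no smaller power.

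The benchmark is defined as follows. A *DPC mode* consists of constant ratios $\rho_k$, an order $\prec$ on the users, and covariances $\mathbf S_0,\dots,\mathbf S_K\succeq0$ with sum $\mathbf S$. Here $\mathbf S_0$ belongs to a known energy signal. The mode uses power $\mathrm{Tr}(\mathbf S)$, delivers $E_k=(1-\rho_k)(\boldsymbol h_k^H\mathbf S\boldsymbol h_k+\sigma_k^2)$, and has rates

$$r_k=\log\Big(1+\frac{g_k(\rho_k)\,\boldsymbol h_k^H\mathbf S_k\boldsymbol h_k}{1+g_k(\rho_k)\sum_{j\prec k}\boldsymbol h_k^H\mathbf S_j\boldsymbol h_k}\Big).\tag{3}$$

Let $\mathcal D\subseteq\mathcal C$ be the closed convex hull of the tuples dominated by DPC modes. It contains the linear designs of [5], [6] and every time sharing of them.

Let $P^*(\boldsymbol R,\boldsymbol e)$ and $P_{\rm DPC}(\boldsymbol R,\boldsymbol e)$ be the least powers in $\mathcal C$ and $\mathcal D$. With $\gamma_k\triangleq\exp(R_k)-1$, define the *interference-free bound*

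$$P_0(\boldsymbol R,\boldsymbol e)=\min\big\{\mathrm{Tr}(\mathbf S):\ \mathbf S\succeq0,\ \ \boldsymbol h_k^H\mathbf S\boldsymbol h_k+\sigma_k^2\ge e_k+\delta_k^2\gamma_k\ \ \forall k\big\}.\tag{4}$$

**Lemma 1:** $P_0\le P^*$.

*Proof:* Let $q_{k,t}=\mathbb E[|\boldsymbol h_k^H\boldsymbol x_t|^2\mid\omega,y_k^{t-1}]$. Fano's inequality and the Gaussian maximum entropy bound give

$$R_k-o(1)\le\frac1n\sum_t\mathbb E\log\big(1+g_k(\rho_{k,t})q_{k,t}\big).\tag{5}$$

Since $g_k(\rho)\le\rho/\delta_k^2$, Jensen's inequality yields $\frac1n\sum_t\mathbb E[\rho_{k,t}q_{k,t}]\ge\delta_k^2\gamma_k-o(1)$. Adding (2), we see that $\frac1n\sum_t\mathbb E[\boldsymbol x_t\boldsymbol x_t^H]+o(1)\mathbf I$ is feasible in (4). The bound extends to the closure because $P_0$ is continuous. ■

## III. Capacity-Energy Region for Two Users and One Antenna

In this section $K=2$ and $N_t=1$. A *test law* is a joint distribution of $(\rho_1,\rho_2,U,X)$ such that $\boldsymbol\rho=(\rho_1,\rho_2)\in[0,1]^2$ is a function of $U$, and $\mathbb E|X|^2<\infty$. Put $A_k=|h_k|^2g_k(\rho_k)$ and

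$$Y_k=\sqrt{A_k}\,X+Z_k,\qquad Y_*=\sqrt{A_*}\,X+Z_*,\qquad A_*=\max(A_1,A_2),$$

where the noises are $\mathcal{CN}(0,1)$ and independent of $(U,X)$.

Let $\mathcal O_1$ be the closure of the set of nonnegative tuples that satisfy, for some finitely supported test law,

$$R_1\le I(X;Y_*|U),\qquad R_2\le I(U;Y_2|\rho_2),\qquad R_1+R_2\le I(X;Y_*|\boldsymbol\rho),\tag{6}$$

$$P\ge\mathbb E|X|^2,\qquad e_k\le\mathbb E\big[(1-\rho_k)(|h_kX|^2+\sigma_k^2)\big],\quad k=1,2.\tag{7}$$

Define $\mathcal O_2$ by exchanging the two users.

**Theorem 1:** For $K=2$, $N_t=1$ and all channel and noise parameters,

$$\mathcal C=\mathcal O_1\cap\mathcal O_2 .$$

The second bound in (6) equals $I(U;Y_2|\boldsymbol\rho)+I(\rho_1;Y_2|\rho_2)$. The last term is the information that the splitting pattern of user 1 carries to user 2. It would be lost if the pattern were a schedule agreed in advance.

### A. Converse

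We first remove the restriction to finite supports.

**Lemma 2:** Every test law can be approximated by finitely supported test laws, with $X$ taking values in a square lattice, so that the following quantities converge: the expectations in (7), $\mathsf h(Y_2|\rho_2)$, and $\mathsf h(Y|W)$ for $Y\in\{Y_1,Y_2,Y_*\}$ and $W\in\{\boldsymbol\rho,U\}$. If $\boldsymbol\rho$ is finite-valued, it may be left unchanged, and $\mathsf h(Y|W)$ then also converges conditionally on each value of $\boldsymbol\rho$.

*Proof:* For variables with finite second moment, $\mathsf h(X+Z)$ is continuous in the law of $X$ under the quadratic Wasserstein distance [18]. Hence $\mathsf h(\sqrt aX+Z)$ is jointly continuous in $a$ and that law. Also, $0\le\mathsf h(\sqrt aX+Z)-\mathsf h(Z)\le\log(1+a\mathbb E|X|^2)$, and the gains $A_k$ are bounded.

First round the real and imaginary parts of $X$ toward zero to $2^{-m}\mathbb Z\cap[-m,m]$. The conditional laws of $X$ converge almost surely in Wasserstein distance, so dominated convergence applies.

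Now let $X$ be finite-valued. Round each $\rho_k$ down to a multiple of $2^{-m}$, unless $\boldsymbol\rho$ is already finite-valued. Replace $U$ by the resulting ratios together with its cell in the $m$th member of an increasing, generating sequence of finite partitions. By martingale convergence, the conditional laws of $X$ given the quantized $\rho_2$, $\boldsymbol\rho$ and $U$ converge almost surely to the original ones. Bounded convergence completes the proof. ■

**Proposition 1:** $\mathcal C\subseteq\mathcal O_1\cap\mathcal O_2$.

*Proof:* Fix a code and remove the channel phases at the receivers. We generate the outputs recursively. Once the receivers have chosen their ratios at time $t$, set

$$Y_{*,t}=\sqrt{A_{*,t}}X_t+Z_{*,t},\qquad Y_{k,t}=\sqrt{\frac{A_{k,t}}{A_{*,t}}}\,Y_{*,t}+\sqrt{1-\frac{A_{k,t}}{A_{*,t}}}\,Z'_{k,t},$$

with fresh independent $\mathcal{CN}(0,1)$ noises and the convention $0/0=1$. Given the messages, $\omega$ and the whole past, $Y_{k,t}\sim\mathcal{CN}(\sqrt{A_{k,t}}X_t,1)$. Thus for each $k$ the law of $(M_1,M_2,\omega,Y_k^n)$ is unchanged. So are the error probability and the harvested power of user $k$.

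Let $W_t=(\omega,Y_*^{t-1},Y_1^{t-1},Y_2^{t-1})$, which determines $\boldsymbol\rho_t$, and let $U_t=(M_2,W_t)$. Given $(W_t,Y_{*,t})$, the pair $(Y_{1,t},Y_{2,t})$ is independent of the messages. Fano's inequality and the chain rule give

$$nR_1-o(n)\le\sum_tI(M_1;Y_{*,t}|U_t)=\sum_tI(X_t;Y_{*,t}|U_t),$$

$$n(R_1+R_2)-o(n)\le\sum_tI(X_t;Y_{*,t}|W_t)\le\sum_tI(X_t;Y_{*,t}|\boldsymbol\rho_t).$$

Since $(\omega,Y_2^{t-1})$ determines $\rho_{2,t}$, we also have

$$nR_2-o(n)\le\sum_tI(M_2;Y_{2,t}|\omega,Y_2^{t-1})\le\sum_t\big[\mathsf h(Y_{2,t}|\rho_{2,t})-\mathsf h(Y_{2,t}|U_t)\big].$$

Choose $t$ uniformly at random and include it in $U$. Dropping $t$ from the other conditionings only increases the bounds. This gives a test law satisfying (6) and (7) up to $o(1)$. By Lemma 2, $\mathcal C\subseteq\mathcal O_1$, and the other inclusion is symmetric. ■

### B. Block Markov Coding With Adaptive Splitting

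For a test law and an event $G$ determined by $\boldsymbol\rho$, define $d=I_{G^c}(X;Y_2|\boldsymbol\rho)$ and

$$\begin{aligned}F_1&=I_G(X;Y_1|U),\\ F_2&=I(\rho_1;Y_2|\rho_2)+I_G(U;Y_2|\boldsymbol\rho)+d,\\ F_0&=I_G(X;Y_1|\boldsymbol\rho)+d.\end{aligned}\tag{8}$$

**Proposition 2:** For any finitely supported test law and any such $G$, every nonnegative tuple satisfying (7) and

$$R_1\le F_1,\qquad R_2\le F_2,\qquad R_1+R_2\le F_0\tag{9}$$

belongs to $\mathcal C$.

*Proof:* Replace $U$ by $\boldsymbol\rho$ on $G^c$. This leaves (8) unchanged and makes $F_2=I(U;Y_2|\rho_2)+d$. Write $R_2=R'+R''$ with $R''=\min(R_2,d)$. From (9) and $F_1\le I_G(X;Y_1|\boldsymbol\rho)$ we obtain

$$R_1\le F_1,\quad R_1+R'\le I_G(X;Y_1|\boldsymbol\rho),\quad R'\le I(U;Y_2|\rho_2),\quad R''\le d.\tag{10}$$

Decrease each positive rate slightly.

We use $B$ blocks of length $n$. Block $b$ carries a message $i_b$ of rate $R_1$ for user 1, and messages $m_b,j_b$ of rates $R',R''$ for user 2. We fix $m_0=m_B=1$. The code is given in Table I.

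**TABLE I: ADAPTIVE POWER SPLITTING CODE**

> **Codebook, drawn independently for each block.** Draw $\rho_2^n$ i.i.d. For each $m'$, draw $\rho_1^n(m')$ symbolwise from $p(\rho_1|\rho_2)$. For each $(m',m)$, draw $u^n(m',m)$ from $p(u|\boldsymbol\rho)$. From $p(x|u)$, draw $x^n(m',m,i)$ for each $i$ and $\tilde x^n(m',m,j)$ for each $j$.
>
> **BS.** In block $b$, take $(m',m)=(m_{b-1},m_b)$. Send $x_t(m',m,i_b)$ at the positions where $(\rho_{1,t}(m'),\rho_{2,t})$ lies in $G$. Send $\tilde x_t(m',m,j_b)$ elsewhere.
>
> **User 1, decoding forward.** Having decoded $m_{b-1}$, use the ratios $\rho_1^n(m_{b-1})$ in block $b$. Decode $(m_b,i_b)$ from the positions in $G$.
>
> **User 2, decoding backward.** Use the ratios $\rho_2^n$. For $b=B,\dots,1$, knowing $m_b$, decode $m_{b-1}$ by testing the words $u^n(\cdot,m_b)$. Then decode $j_b$ from the positions in $G^c$.

All decoding is by joint typicality. Consider the system in which every step is given the true values of the previously decoded indices. The actual system coincides with it unless one of its steps fails. In this system the symbols $(\boldsymbol\rho_t,U_t,X_t)$ are i.i.d. with the test law, so the true words are typical with probability tending to one.

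There are four kinds of false candidates.

- At user 1, a word with the correct $m$ and a wrong $i$ is independent of the output given $u^n$.
- At user 1, a word with a wrong $m$ is independent of the output given $\boldsymbol\rho^n$.
- At user 2, a word $u^n$ with a wrong $m'$ is independent of the output given $\rho_2^n$.
- At user 2, a word with a wrong $j$ is independent of the output on $G^c$ given $\boldsymbol\rho^n$.

By the packing lemma [19], the four inequalities in (10), in this order, make the corresponding error probabilities vanish. The energy per symbol is bounded, so the harvested powers tend to the expectations in (7). Let $n\to\infty$ and then $B\to\infty$. ■

### C. Proof of Theorem 1

The set $\mathcal C$ is closed, convex and monotone. A nonnegative tuple outside it is therefore strictly separated from it by a functional

$$\mu_1R_1+\mu_2R_2+\nu_1e_1+\nu_2e_2-\lambda P$$

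with $\mu_k,\nu_k,\lambda\ge0$. By symmetry, assume $\mu_2\ge\mu_1$. In view of Proposition 1, it suffices to show that the supremum of this functional over $\mathcal O_1$ does not exceed its supremum over $\mathcal C$.

Take a tuple satisfying (6) and (7) for a finitely supported test law. Let $G=\{A_1>A_2\}$ and $u=I_{G^c}(X;Y_2|U)$. The channel to $Y_*$ is the channel to $Y_1$ on $G$, and the channel to $Y_2$ on $G^c$. Hence

$$F_1=I(X;Y_*|U)-u,\qquad F_2=I(U;Y_2|\rho_2)+u,\qquad F_0=I(X;Y_*|\boldsymbol\rho).$$

Move the amount $\min(u,R_1)$ from $R_1$ to $R_2$. The new rates satisfy (9), so the new tuple lies in $\mathcal C$. The functional has not decreased, because $\mu_2\ge\mu_1$. ■

*Remark 1:* The proof uses the harvested power only as the mean of a nonnegative continuous function of $(\rho_k,x)$ that is $O(1+|x|^2)$. Theorem 1 therefore holds for every memoryless nonlinear harvester of this kind, with (7) changed accordingly.

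## IV. When Is Dirty Paper Coding Optimal?

We return to arbitrary $K$ and $N_t$.

**Theorem 2:**

(a) $\mathcal C=\mathcal D$ if and only if $\boldsymbol h_j^H\boldsymbol h_k=0$ for all $j\ne k$.

(b) For every channel, $\mathcal C$ and $\mathcal D$ have the same image under $(\boldsymbol R,\boldsymbol e,P)\mapsto(\sum_kR_k,\boldsymbol e,P)$.

The necessity in (a) follows from the next theorem, by labelling a nonorthogonal pair as users 1 and 2 and giving the other users rate zero.

**Theorem 3:** Let $R_1,R_2>0$, and suppose that $\boldsymbol h_k^H\boldsymbol h_2\ne0$ for every $k$ with $R_k>0$. Let $\theta\in(0,1)$, and suppose that either

(i) $\theta>\sqrt\pi/2\approx0.886$, or

(ii) $R_1<2\pi\exp(-R_2)$.

Then there are energy targets $\boldsymbol e$ such that, at $(\boldsymbol R,\boldsymbol e)$,

$$P^*<P_{\rm DPC}\qquad\text{and}\qquad P^*-P_0\le\theta\,(P_{\rm DPC}-P_0).$$

### A. Orthogonal Channels and the Sum Rate

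*Proof of sufficiency in Theorem 2(a):* For a given code, put $P_k=\frac1n\sum_t\mathbb E[q_{k,t}]/\|\boldsymbol h_k\|^2$. By (2) and (5), the triple $(R_k,E_k,P_k)$ is dominated, up to $o(1)$, by an average of single-user modes whose beams lie along $\boldsymbol h_k$. By Bessel's inequality, $\sum_kP_k$ is at most the transmission power. Running these modes simultaneously causes no interference, so every achievable tuple lies in $\mathcal D$. ■

*Proof of Theorem 2(b):* Both images are convex and monotone. They are closed because bounded power implies bounded rates. Fix $\mu,\nu_k,\lambda\ge0$, and suppose that

$$\mu\sum_kR_k+\sum_k\nu_ke_k-\lambda P\le J\tag{11}$$

on $\mathcal D$, with $J$ finite. We must prove (11) on $\mathcal C$. Put

$$\mathbf B_{\boldsymbol\rho}=\lambda\mathbf I-\sum_k\nu_k(1-\rho_k)\boldsymbol h_k\boldsymbol h_k^H,\qquad c_{\boldsymbol\rho}=\sum_k\nu_k(1-\rho_k)\sigma_k^2 .$$

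Finiteness of $J$ forces $\mathbf B_{\boldsymbol 0}\succeq0$. We may increase $\lambda$ by an arbitrarily small amount, and so assume $\mathbf B_{\boldsymbol\rho}\succeq\mathbf B_{\boldsymbol 0}\succ0$.

Let $\mathbf H_{\boldsymbol\rho}$ have rows $\sqrt{g_k(\rho_k)}\boldsymbol h_k^H$. For $\boldsymbol\Sigma\succ0$ with unit diagonal, define

$$f_{\boldsymbol\rho}(\mathbf S,\boldsymbol\Sigma)=\log\frac{\det(\boldsymbol\Sigma+\mathbf H_{\boldsymbol\rho}\mathbf S\mathbf H_{\boldsymbol\rho}^H)}{\det\boldsymbol\Sigma},\qquad \mathbb L_{\boldsymbol\rho}=\mu f_{\boldsymbol\rho}-\mathrm{Tr}(\mathbf B_{\boldsymbol\rho}\mathbf S)+c_{\boldsymbol\rho}.$$

We use the sum capacity theorem [20], [21], after the change of input $\boldsymbol x\mapsto\mathbf B_{\boldsymbol\rho}^{1/2}\boldsymbol x$. It states that the largest DPC sum rate under $\mathrm{Tr}(\mathbf B_{\boldsymbol\rho}\mathbf S)\le p$ equals $\inf_{\boldsymbol\Sigma}\max_{\mathbf S}f_{\boldsymbol\rho}$, with $\mathbf S\succeq0$ under the same constraint. Therefore $\inf_{\boldsymbol\Sigma}\mathbb L_{\boldsymbol\rho}(\mathbf S,\boldsymbol\Sigma)\le J$ for every $\mathbf S\succeq0$.

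For any $\boldsymbol\Sigma$, differentiation along the ray through a maximizer $\mathbf S$ of $\mathbb L_{\boldsymbol\rho}$ gives $\mathrm{Tr}(\mathbf B_{\boldsymbol\rho}\mathbf S)\le\mu K$. We may thus restrict $\mathbf S$ to a fixed compact convex set. The function $f_{\boldsymbol\rho}$ is concave in $\mathbf S$ and convex in $\boldsymbol\Sigma$ [22]. By Sion's minimax theorem, for each $\epsilon>0$ there are matrices $\boldsymbol\Sigma_{\boldsymbol\rho}$ with

$$\max_{\mathbf S\succeq0}\mathbb L_{\boldsymbol\rho}(\mathbf S,\boldsymbol\Sigma_{\boldsymbol\rho})<J+\epsilon.$$

Each such matrix also works in a neighbourhood of $\boldsymbol\rho$. By compactness, the choice can be made measurable.

Now fix a code, and draw the noise vector $(Z_{k,t})_k$ with covariance $\boldsymbol\Sigma_{\boldsymbol\rho_t}$. As in Proposition 1, no user's performance changes. Let $\mathbf S^{(t)}$ be the conditional mean of $\boldsymbol x_t\boldsymbol x_t^H$ given $\omega$ and all past outputs. Fano's inequality and the maximum entropy bound give

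$$\sum_kR_k-o(1)\le\frac1n\sum_t\mathbb Ef_{\boldsymbol\rho_t}(\mathbf S^{(t)},\boldsymbol\Sigma_{\boldsymbol\rho_t}).$$

Together with (2), this bounds the left side of (11) by $\frac1n\sum_t\mathbb E\,\mathbb L_{\boldsymbol\rho_t}(\mathbf S^{(t)},\boldsymbol\Sigma_{\boldsymbol\rho_t})+o(1)\le J+\epsilon+o(1)$. ■

### B. A Square-Root Penalty for DPC

The rest of this section proves Theorem 3, whose hypotheses we now assume. Write $\gamma=\gamma_2$.

Give the energy of user 1 a small price $\nu_1=\nu>0$. Choose $\nu_2>0$ so that

$$\mathbf B=\mathbf I-\nu_1\boldsymbol h_1\boldsymbol h_1^H-\nu_2\boldsymbol h_2\boldsymbol h_2^H$$

is positive semidefinite and singular, and let $\boldsymbol v$ be a unit null vector. As $\nu\to0$, we have $\nu_2\to\|\boldsymbol h_2\|^{-2}$ and $|\boldsymbol h_k^H\boldsymbol v|\to|\boldsymbol h_k^H\boldsymbol h_2|/\|\boldsymbol h_2\|$. The other eigenvalues of $\mathbf B$ tend to one, so $\mathbf B\succeq\frac12(\mathbf I-\boldsymbol v\boldsymbol v^H)$ for small $\nu$. Define

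$$a_k=\nu_k\delta_k^2,\qquad\kappa=2\sqrt{a_1a_2\gamma(1+\gamma)}=\Theta(\sqrt\nu),\qquad L(\boldsymbol e)=\sum_{k=1}^2\nu_k(e_k-\sigma_k^2)+a_2\gamma .$$

Since $\mathrm{Tr}(\mathbf B\mathbf S)\ge0$ in (4), we have

$$L(\boldsymbol e)\le P_0(\boldsymbol R,\boldsymbol e).\tag{12}$$

Let $\Phi$ be the lower convex envelope of $\sqrt{\exp(r)-1}$ on $r\ge0$. Thus $\Phi(r)$ is the infimum of $\mathbb E\sqrt\xi$ over finite-valued $\xi\ge0$ with $\mathbb E\log(1+\xi)=r$. Since $\exp(r)-1\ge r^2$, we have $\Phi(r)\ge r$.

**Proposition 3:** As $\nu\to0$, uniformly in $\boldsymbol e$,

$$P_{\rm DPC}(\boldsymbol R,\boldsymbol e)-L(\boldsymbol e)\ge\kappa\,\big(\Phi(R_1)-o(1)\big).$$

*Proof:* All asymptotic estimates below are uniform over DPC modes. For a mode, put $q_k=\boldsymbol h_k^H\mathbf S\boldsymbol h_k$ and $s_k=\rho_kq_k/\delta_k^2\ge g_k(\rho_k)q_k$. Also put

$$\ell=\log(1+s_2)-r_2\ge0,\qquad\psi(s)=s-\gamma-(1+\gamma)\log\frac{1+s}{1+\gamma}\ge0 .$$

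The convex function $\psi$ vanishes only at $\gamma$. Direct substitution gives

$$\begin{aligned}\varepsilon&\triangleq\mathrm{Tr}(\mathbf S)-L(\boldsymbol E)-a_2(1+\gamma)(r_2-R_2)\\&=\mathrm{Tr}(\mathbf B\mathbf S)+\sum_{k=1}^2\nu_k\sigma_k^2\rho_k+a_1s_1+a_2\psi(s_2)+a_2(1+\gamma)\ell .\end{aligned}\tag{13}$$

Every term in the second line is nonnegative.

Let $T$ be a supporting line of $\Phi$ at $R_1$, with slope $\alpha$. Since $T(0)\le0<T(R_1)$, we have $\alpha>0$ and $T(r)\le\min\{\alpha r,\sqrt{\exp(r)-1}\}$. We claim that every mode satisfies

$$\varepsilon\ge\kappa\big[(1-o(1))T(r_1)-o(1)\big].\tag{14}$$

This inequality is affine in the rates, energies and power, and it is preserved under domination. It therefore extends to $\mathcal D$, where setting $(r_1,r_2)=(R_1,R_2)$ proves the proposition.

*Case 1: $\varepsilon>\nu^{1/4}$.* By (13), $r_1\le\log(1+\varepsilon/a_1)$. Since $\log(1+x)/x$ is decreasing,

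$$\kappa r_1/\varepsilon\le\kappa\nu^{-1/4}\log(1+\nu^{1/4}/a_1)=o(1).$$

Hence $\varepsilon\ge\kappa\alpha r_1$, and (14) holds.

*Case 2: $\varepsilon\le\nu^{1/4}$.* By (13), $s_2=\gamma+o(1)$, $\ell=o(1)$ and $0<\rho_2=O(\varepsilon)$. Thus $1/q_2=O(\varepsilon)$. Moreover, $\mathrm{Tr}((\mathbf I-\boldsymbol v\boldsymbol v^H)\mathbf S)\le2\varepsilon$. For $0\preceq\mathbf S'\preceq\mathbf S$ and $k=1,2$, the triangle inequality for the seminorm defined by $\mathbf S'$ gives

$$\sqrt{\boldsymbol h_k^H\mathbf S'\boldsymbol h_k}=|\boldsymbol h_k^H\boldsymbol v|\sqrt{\boldsymbol v^H\mathbf S'\boldsymbol v}+O(\sqrt\varepsilon).$$

In particular, $1/(\boldsymbol v^H\mathbf S\boldsymbol v)=O(\varepsilon)$. The power shares $\beta_{kj}=\boldsymbol h_k^H\mathbf S_j\boldsymbol h_k/q_k$ therefore satisfy

$$\sqrt{\beta_{1j}}=\sqrt{\beta_{2j}}+O(\varepsilon),\qquad j=1,2.\tag{15}$$

Suppose first that $2\prec1$. From $r_2\le\log(1+\beta_{22}s_2)$ and $\ell=o(1)$, we get $\beta_{22}=1-o(1)$. By (15), $\beta_{12}=1-o(1)$. Then (3) gives $r_1\le\beta_{11}/\beta_{12}=o(1)$, and (14) holds because $\varepsilon\ge0$.

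Suppose instead that $1\prec2$. Then (3) gives $\ell\ge\log(1+\beta_{21}s_2)$, so $\beta_{21}\le(1+o(1))\ell/\gamma$. Using $\exp(r_1)-1\le\beta_{11}s_1$ and (15), we obtain

$$\kappa\sqrt{\exp(r_1)-1}\le(1+o(1))\,2\sqrt{a_1s_1\cdot a_2(1+\gamma)\ell}+O(\varepsilon\sqrt{a_1s_1})\le(1+o(1))\,\varepsilon .$$

The last step uses (13) and the arithmetic-geometric mean inequality. This proves (14). ■

### C. Adaptive Splitting Reduces the Penalty

The next lemma transfers the code of Table I to the $K$-user MISO system.

**Lemma 3:** Let $\nu$ be small. Let $\mathbb E|X|^2<\infty$, let $A\ge0$ be a finite-valued function of $U$, and let $G$ be an event determined by $A$. Evaluate (8) for

$$Y_1=\sqrt AX+Z_1,\qquad Y_2=X+Z_2,$$

with $A$ in place of $\rho_1$ and with $\rho_2$ constant. If (9) holds strictly, then

$$\inf_{\boldsymbol e}\big[P^*(\boldsymbol R,\boldsymbol e)-L(\boldsymbol e)\big]\le a_1\mathbb E[A|X|^2]+a_2(\mathbb E|X|^2-\gamma).\tag{16}$$

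*Proof:* By the approximation in Lemma 2, we may assume that the law is finitely supported and that $X$ lies in a square lattice $\Lambda$. The BS sends $\boldsymbol v(\tau X_t+W_t)$, with $\tau$ large. The sequence $X^n$ serves users 1 and 2. The sequence $W^n$ serves the remaining users of positive rate in equal time slots, using independent random codebooks with i.i.d. $\mathcal{CN}(0,Q)$ entries.

Each remaining user sets $\rho_k=1/2$, scales its output to the form $\tau X+W+\text{noise}$, and reduces it modulo $\tau\Lambda$ to the cell centred at zero. This removes $X$ and leaves a memoryless channel. As $\tau\to\infty$, its output converges almost surely to $W+\text{noise}$. By lower semicontinuity of mutual information, a sufficiently large fixed $Q$ supports all the rates $R_k$, $k\ge3$, for all large $\tau$.

Users 1 and 2 ignore these codebooks. For them, $W^n$ is independent white Gaussian noise, both in (1) and in (2). They therefore see the system of Section III with input $\tau X$, gains $\boldsymbol h_k^H\boldsymbol v$, and antenna noise powers $\tilde\sigma_k^2=\sigma_k^2+Q|\boldsymbol h_k^H\boldsymbol v|^2$. With $A_1=A$ and $A_2=1$, the ratios

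$$\rho_k=\frac{A_k\delta_k^2}{\tau^2|\boldsymbol h_k^H\boldsymbol v|^2-A_k\tilde\sigma_k^2}$$

lie in $[0,1]$ for large $\tau$ and produce the outputs $Y_1,Y_2$. Proposition 2 then delivers $R_1$ and $R_2$.

Let $\boldsymbol e$ be the harvested powers and let $P=\tau^2\mathbb E|X|^2+Q$. Since $\sum_{k=1}^2\nu_k|\boldsymbol h_k^H\boldsymbol v|^2=1$,

$$P-L(\boldsymbol e)=\sum_{k=1}^2\nu_k\mathbb E\big[\rho_k(\tau^2|\boldsymbol h_k^H\boldsymbol v|^2|X|^2+\tilde\sigma_k^2)\big]-a_2\gamma .$$

As $\tau\to\infty$, this tends to the right side of (16). ■

In the first construction, user 1 follows the amplitude of the Gaussian codeword of user 2.

**Proposition 4:** For every $\theta'>\sqrt\pi/2$ and all sufficiently small $\nu$, the left side of (16) is at most $\theta'\kappa\,\Phi(R_1)$.

*Proof:* Let $V,N\sim\mathcal{CN}(0,1)$ and a finite-valued $\xi>0$ be independent. Let $m>0$ be the conditional mean of $|V|^2$ given its cell in a finite partition of $[0,\infty)$ into intervals. As the partition is refined, $\mathbb E\sqrt m\to\mathbb E|V|=\sqrt\pi/2$. We can therefore fix $\xi$ and the partition so that

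$$\mathbb E\log(1+\xi)>R_1,\qquad\mathbb E\sqrt\xi\;\mathbb E\sqrt m<\theta'\Phi(R_1).$$

Set

$$p=\sqrt{\frac{a_1\gamma\,\xi m}{a_2(1+\gamma)}}=\Theta(\sqrt\nu),\qquad s=\gamma(1+\mathbb Ep)+\nu^{3/4}.$$

Take $U=(V,\xi)$, $X=\sqrt s\,V+\sqrt p\,N$ and $A=\xi/p$, and let $G$ be the sure event. We check that (9) holds strictly.

First, $F_1=\mathbb E\log(1+\xi)>R_1$.

Second, $F_2=I(U;Y_2)$. Comparing the laws of $(U,Y_2)$ and $(U,\sqrt sV+Z_2)$ gives

$$D_0\triangleq D\big(P_{Y_2}\|\mathcal{CN}(0,1+s)\big)\le\mathbb E[p-\log(1+p)].$$

Hence

$$\begin{aligned}F_2&=\log(1+s)+\frac{\mathbb Ep}{1+s}-D_0-\mathbb E\log(1+p)\\&\ge\log(1+s)-\frac{s\,\mathbb Ep}{1+s}=R_2+\frac{\nu^{3/4}}{1+\gamma}+O(\nu)>R_2 .\end{aligned}$$

Third, $Y_1/\sqrt A$ estimates $\sqrt sV$ with mean square error $\mathbb E[p+1/A]=O(\sqrt\nu)$, and $H(A)$ is bounded. Thus

$$F_0\ge I(V;Y_1,A)-H(A)\ge\log\frac{s}{\mathbb E[p+1/A]}-H(A)\to\infty .$$

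Lemma 3 applies, and the right side of (16) equals

$$a_1\gamma\,\mathbb E[\xi m/p]+a_2(1+\gamma)\mathbb Ep+o(\sqrt\nu)=\kappa\,\mathbb E\sqrt\xi\;\mathbb E\sqrt m+o(\kappa).\qquad■$$

In the second construction, user 1 listens only when the codeword of user 2 is exactly zero. A lattice Gaussian input can have a fraction $\eta$ of zeros at a cost that is exponentially small in $1/\eta$.

**Proposition 5:** Let $c=2\pi\exp(-R_2)$. As $\nu\to0$, the left side of (16) is at most $\nu^{c/(c+R_1)-o(1)}$.

*Proof:* Let $\varphi_s$ be the $\mathcal{CN}(0,s)$ density. Let $V$ take values in $\Lambda=\Delta(\mathbb Z+\mathrm i\mathbb Z)$ with probabilities proportional to $\varphi_s$, where $s\in[\gamma/2,2\gamma]$ and $\Delta\to0$. Poisson summation gives

$$\Delta^2\sum_{u\in\Lambda}\varphi_r(u-z)=1+O\big(\exp(-\pi^2r/\Delta^2)\big),\tag{17}$$

uniformly in $z\in\mathbb C$ and in $r$ bounded away from zero. In particular,

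$$\eta\triangleq\Pr(V=0)=(1+o(1))\frac{\Delta^2}{\pi s}.$$

With $r=s/(1+s)$, we have $\varphi_s(u)\varphi_1(y-u)=\varphi_{1+s}(y)\varphi_r(u-ry)$. By (17), for an independent $Z\sim\mathcal{CN}(0,1)$, the density of $V+Z$ is $\varphi_{1+s}(y)\big(1+O(\exp(-\pi^2r/\Delta^2))\big)$ uniformly in $y$. Bounding relative entropy by the $\chi^2$ divergence, we get

$$0\le\log(1+\mathbb E|V|^2)-I(V;V+Z)\le D\big(P_{V+Z}\|\mathcal{CN}(0,1+s)\big)=O\big(\exp(-2\pi^2r/\Delta^2)\big).\tag{18}$$

The middle inequality holds because the difference on its left is the least divergence of $P_{V+Z}$ from a zero-mean circular Gaussian law.

The information $I(V;V+Z)$ is continuous in $s$. By (18) and the convergence of the Riemann sums for $\mathbb E|V|^2$, it tends uniformly to $\log(1+s)$. We can thus choose $s=\gamma+o(1)$ with $I(V;V+Z)=R_2+\exp(-\Delta^{-3})$. Then $2\pi^2r/\Delta^2=(c+o(1))/\eta$, and (18) gives

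$$\mathbb E|V|^2-\gamma\le\exp\big(-(c-o(1))/\eta\big).\tag{19}$$

Let $H_b$ be the binary entropy function, and define $\xi$ by $\eta\log(1+\xi)=R_1+2H_b(\eta)$. Take $U=V$ and $G=\{V=0\}$. For a small $p>0$ and an independent $N\sim\mathcal{CN}(0,1)$, put

$$(X,A)=\begin{cases}(\sqrt p\,N,\ \xi/p)&\text{on }G,\\(V,\ 0)&\text{on }G^c.\end{cases}$$

Then $F_1=R_1+2H_b(\eta)$. Also $F_2=I(V;Y_2)$, which tends to $I(V;V+Z)>R_2$ as $p\to0$. Finally,

$$F_0=F_1+F_2-I(A;Y_2)\ge F_1+F_2-H_b(\eta).$$

So (9) holds strictly for small $p$. Letting $p\to0$ in (16) and using (19), we obtain the bound

$$a_1\eta\xi+a_2(\mathbb E|V|^2-\gamma)\le a_1\exp\frac{R_1+o(1)}\eta+a_2\exp\Big(-\frac{c-o(1)}\eta\Big).$$

Choose $\Delta^2=\pi\gamma(c+R_1)/\log(1/\nu)$. Then $1/\eta=(1+o(1))\log(1/\nu)/(c+R_1)$, and both terms are at most $\nu^{c/(c+R_1)-o(1)}$. ■

*Proof of Theorem 3:* Under (i), apply Proposition 4 with $\sqrt\pi/2<\theta'<\theta$. Under (ii), we have $c/(c+R_1)>1/2$, so the bound of Proposition 5 is $o(\kappa)$. In both cases, Proposition 3 shows that for small $\nu$ there is an $\boldsymbol e$ with

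$$P^*-L\le\theta\,(P_{\rm DPC}-L),\qquad P_{\rm DPC}-L>0 .$$

Hence $P^*<P_{\rm DPC}$. By (12), $P_0-L\ge\theta(P_0-L)$. Subtracting this from the first inequality gives $P^*-P_0\le\theta(P_{\rm DPC}-P_0)$. ■

Neither $L$ nor $\kappa$ depends on $R_1$. We may therefore apply Proposition 3 with any positive rate in place of $R_1$, which gives the following.

**Corollary 1:** Under the hypotheses of Theorem 3 with (ii), for every $r>0$ there are $\boldsymbol e$ and $P$ such that $(\boldsymbol R,\boldsymbol e,P)\in\mathcal C$, while DPC with the same $\boldsymbol e$ and $P$ cannot give users 1 and 2 even the rates $(r,R_2)$.

For example, let $R_2$ be one bit, so that $c=\pi$ nats, or about $4.53$ bits. On every nonorthogonal two-user channel there is then an operating point at which adaptive splitting gives user 1 a rate of $4.5$ bits per symbol, while DPC gives it less than $0.01$ bit.

*Remark 2:* The energy targets in these constructions are large compared with the noise, and user 2 operates close to its single-user limit. The savings in Theorem 3 are fractions of the excess power $P_{\rm DPC}-P_0$. We do not claim that they are a large fraction of the total power.

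## V. Conclusion

We have studied multi-user SWIPT with receivers that adapt their splitting ratios to what they have already received. For two users and one transmit antenna, we determined the capacity-energy region. For the general MISO system, we showed that DPC with time sharing always attains the largest sum rate, but attains the whole region only for pairwise orthogonal channels. The exact region remains open in general for three or more users, and for two users whose channel vectors are neither parallel nor orthogonal. We have not shown that the constants $\sqrt\pi/2$ and $2\pi$ in Theorem 3 are the best possible.
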